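# The cost of pruning a growing expert ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract**

A growing ensemble adds one expert every $\tau$ rounds, so over $n$ rounds it accumulates $Q=n/\tau$ experts. We ask how well a forecaster can track the whole ensemble, with $m\ge1$ switches, if it may run only $K=\kappa Q$ experts at a time and can never recover one it has deleted.

For arbitrary losses in $[0,1]$ fixed in advance, and fixed $m$ and $\kappa$, the minimax regret per round tends to $1+m\kappa-(m+1)\kappa^{m/(m+1)}$ as $Q\to\infty$. For independent losses with constant means, and $\ln^2 n\ll K\ll Q/(m\ln n)$, it is $(1+o(1))/(2\sqrt{eK\tau})$. This second value is attained by deleting the weakest expert after giving each newcomer a head start. In a slightly narrower range of $K$, we also find the order of the regret for dependent experts whose risks settle to constants.

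## 1 Introduction

One way to forecast a non-stationary series is to keep starting new models. Jacobs, Shalizi and Clauset [12] add an expert at the beginning of every epoch, and bound the regret against the best sequence of experts by $O(\sqrt{nm\ln n})$. Their forecaster must run every expert it has ever created. They give reasons to distrust the pruning rules Oldest First and Weakest First [14], and propose no replacement. They also leave open how a new expert should be initialized relative to the old ones.

In a growing ensemble, deletion is permanent. An expert's state summarizes the data since its birth, and in a stream those data are no longer available. We determine what this costs, over all pruning rules.

Against arbitrary losses, the guarantee of [12] cannot survive the deletion of any fixed fraction of the ensemble. With room for half the experts, an oracle with one switch gains asymptotically $(1-1/\sqrt2)^2\approx0.086$ per round over the best forecaster. It gains at least $1/2$ over any forecaster that prunes deterministically. When the experts' losses are independent and their means are constant, a small ensemble is enough, and we find the optimal constant.

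Throughout, experts are black boxes that may use outside information, as in [12]. Our lower bounds concern this model. They do not assert that any particular learning algorithm is hard to prune.

### 1.1 Prediction with a limited number of live experts

Let $n=Q\tau$ with $Q\ge2$, and let $1\le K\le Q$. Epoch $q$ consists of rounds $(q-1)\tau+1,\ldots,q\tau$, and expert $q$ is born at its start. We call expert 1 the *founder*. From its birth on, expert $i$ has losses $\ell_{i,t}\in[0,1]$. These may be random, but they do not react to the forecaster.

**Game theoretic setup**

For $t=1,\ldots,n$:

1. The **Forecaster** selects a nonempty set of at most $K$ *live* experts. Each must have been live in round $t-1$ or be born in round $t$.
2. The **Forecaster** chooses a live expert $I_t$.
3. The **Environment** reveals the losses of the live experts, and the **Forecaster** incurs $\ell_{I_t,t}$.

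Both choices may be randomized. The oracle may use any expert already born, whether or not the forecaster has kept it. For $m\ge1$, the tracking regret is

$$R_m=\max_{i_1,\ldots,i_n}\ \mathbb E\sum_{t=1}^n(\ell_{I_t,t}-\ell_{i_t,t}),$$

where the maximum is over non-random sequences of already-born experts with at most $m$ switches.

We study the minimax value of $R_m$ for three classes of environments:

- $V_{\rm adv}$: the losses are an arbitrary table fixed in advance.
- $V_{\rm ind}$: the losses are independent across experts and rounds, and $\mathbb E\ell_{i,t}=\mu_i$ for unknown constants $\mu_i$.
- $V_r$: the losses may be dependent, and each expert *settles at cost $r$*. This means that for some constant $\mu_i$, almost surely,
$$\sum_t\big|\mathbb E[\ell_{i,t}\mid\text{all losses before }t]-\mu_i\big|\le r.$$

The second class idealizes experts that stop learning once admitted, as in SEA [21]. The third allows them to keep learning. The forecaster knows $n,\tau,K$ and $m$.

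### 1.2 Related results

We combine the live experts with the fixed shares forecaster of Herbster and Warmuth [11].

**Theorem (Cesa-Bianchi & Lugosi [5], Theorem 5.2)** *With $N$ actions, losses in $[0,1]$, and parameters $\alpha,\eta$, the regret of the fixed shares forecaster against any action sequence with $s$ switches is at most*

$$\frac{s+1}{\eta}\ln N+\frac1\eta\ln\frac1{(\alpha/N)^s(1-\alpha)^{n-s-1}}+\frac{\eta n}{8}.$$

Here the forecaster's loss is averaged over its random action, and the bound holds for every loss sequence.

Our actions will be $K$ *slots*. Each live expert occupies a slot, and an empty slot copies some live expert. An expert stays in its slot unless we say otherwise. Take $\alpha=1/n$ and $N=K\le n$. The first two terms then total at most $3(s+1)\ln n/\eta$, and tuning $\eta$ gives regret at most

$$\sqrt{2(s+1)\,n\ln n}\tag{1}$$

against every sequence of slots with at most $s$ switches. The contents of the slots will never depend on the actions $I_t$, so this sequence may be chosen in hindsight.

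We also use the inequalities of Hoeffding, Azuma and Ville, and the following form of Bernstein's inequality. If $B$ is a sum of independent indicators with mean at most $v$, then

$$\Pr(B\ge v+x)\le\exp\Big(-\frac{x^2}{2v+2x/3}\Big).\tag{2}$$

## 2 Pruning the Ensemble

The later version of the growing ensemble paper [19] keeps every expert, as do the forecasters of Mourtada and Maillard [16]. Kolter and Maloof [14] bound the ensemble by deleting the oldest expert or the one with least weight. Street and Kim [21] admit a newcomer only if it performs well enough. We know of no earlier minimax analysis of this deletion problem.

Hazan and Seshadhri [9], György, Linder and Lugosi [8], and Lu and Hazan [15] keep only logarithmically or doubly logarithmically many copies of a learner. They assume that the learner has small regret against a fixed class of predictors, and they compete with that class. A fresh copy can then stand in for a deleted one. That assumption is absent from [12], and Section 3.1 shows that some assumption is needed.

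The closest results concern experts with bounded memory. Srinivas, Woodruff, Xu and Zhou [20] show that, with $Q$ experts and i.i.d. losses, regret $R$ in a suitable range needs memory of order $Qn/R^2$, up to logarithmic factors. This matches the order $\sqrt{nQ/K}=n/\sqrt{K\tau}$ of our second result. Peng and Zhang [18] and Peng and Rubinstein [17] obtain sublinear regret with sublinear memory against arbitrary losses fixed in advance.

All of these algorithms can sample an expert again after dropping it. We show that without this ability the adversarial guarantees fail. The stochastic rate survives, with no logarithmic factor and with an exact constant.

Deletion is permanent in single-pass streaming bandits [3, 10], but there the learner decides when to read the next arm. Braverman, Wang, Wang and Zhou [4] prove a linear lower bound for small memory when arms expire from a sliding window. Zheng, Xu and Yang [24] study arriving arms without a memory limit. Asi et al. [2] limit the number of experts ever followed, but let the learner observe all of them.

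We borrow several techniques. Section 3.2 combines reservoir sampling [22] with Clarkson's weight doubling [6]. A small weighted sample also serves as the baseline in [2], and the device of asking what would have happened to an expert had it been kept appears in [1]. Section 3.4 is a change of measure in the style of [13]. The score in Section 3.5 is modeled on Wald's sequential test [23]. The tournament in Appendix A uses the error budget of median elimination [7].

## 3 Bounds for Pruned Forecasters

We use two further pieces of notation:

- $\kappa=K/Q$, the fraction of the final ensemble that can be live;
- $\rho_m(\kappa)=1+m\kappa-(m+1)\kappa^{m/(m+1)}$.

In particular, $\rho_1(\kappa)=(1-\sqrt\kappa)^2$.

### 3.1 A lower bound for arbitrary losses

**Theorem 1** *There is an absolute constant $C$ such that, for all $Q\ge2$, $1\le K\le Q$, $\tau\ge1$ and $m\ge1$,*

$$\rho_m(\kappa)\le\frac{V_{\rm adv}}n\le\rho_m(\kappa)+\frac{Cm\ln Q}{K^{1/3}}.$$

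*If the live sets are a deterministic function of the observed losses, then some loss table forces $R_1\ge(1-\kappa)n$.*

We prove the lower bounds here and the upper bound in Section 3.2.

**Preliminaries** We claim that

$$\max_{0\le x_1\le\cdots\le x_m\le x_{m+1}=1}\ \sum_{j=1}^m(x_{j+1}-x_j)\Big(1-\frac{\kappa}{x_j}\Big)_+=\rho_m(\kappa),\tag{3}$$

where a term with $x_j=0$ is zero. Replacing each $x_j$ by $\max(x_j,\kappa)$ leaves the sum unchanged. After this replacement, the sum equals

$$1+m\kappa-\Big(x_1+\sum_{j=1}^m\kappa\,\frac{x_{j+1}}{x_j}\Big).$$

The $m+1$ terms in parentheses have product $\kappa^m$. The inequality of arithmetic and geometric means gives (3), with equality at $x_j=\kappa^{(m+1-j)/(m+1)}$.

**Proof of the lower bounds** Take these maximizing $x_j$, and set $q_j=\lceil x_jQ\rceil$ for $j\le m$ and $q_{m+1}=Q+1$. Stage $j$ consists of epochs $q_j,\ldots,q_{j+1}-1$. For each stage, independently choose a uniform expert from $\{1,\ldots,q_j\}$ and give it loss 0 throughout that stage. All other losses are 1.

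The oracle starts with the founder and then follows the chosen experts. It uses at most $m$ switches, and is never worse than the forecaster in any round.

The live set in the first round of stage $j$ is independent of the expert chosen for that stage. It therefore misses that expert with probability at least $1-K/q_j\ge1-\kappa/x_j$. In that case the forecaster loses 1 in every round of the stage.

For $x\in(x_j,x_{j+1}]$, epoch $\lceil xQ\rceil$ belongs to stage $j$ or a later stage. Its expected regret per round is thus at least $1-\kappa/x_j$. Integrating over $x$ gives expected regret at least $n\rho_m(\kappa)$, so some fixed table is at least this bad.

Now consider a deterministic rule with $K<Q$. Give every expert loss 1 for $K$ epochs. One of the first $K+1$ experts is not live at the start of epoch $K+1$. Giving that expert loss 0 from then on, and all others loss 1, yields regret $(Q-K)\tau$. ∎

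The last argument applies to both Oldest First and Weakest First, with any deterministic weights and tie-breaking.

### 3.2 The reservoir forecaster with a protected core

Uniform random deletion may discard an expert after it has become useful. We therefore protect a small set of experts permanently. We choose this set so that an expert's presence affects no one else until it is itself protected.

We may assume $K^{1/3}\ge6\ln Q$, since otherwise the upper bound is trivial for $C\ge6$. Put $k=\lfloor K^{1/3}\rfloor$ and $K'=K-3K^{2/3}>0$. Divide the rounds into $k$ consecutive blocks, each of length at most $2n/k$.

**Construction** Each expert $j$ receives an independent uniform label $U_j\in[0,1]$ and an initial weight $w_j=1$. The *core* initially contains the founder.

1. In epoch $q$, the *reservoir* is $\{j\le q:U_j\le\min(1,K'/q)\}$. The live set is the union of the reservoir and the core.
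2. At the start of each block, draw $k$ live experts independently, with probabilities proportional to their weights. Add them to the core permanently.
3. At the end of the block, double the weight of each expert that was live throughout it and had strictly smaller block loss than all $k$ draws.
4. Predict by fixed shares over the slots.

We implement each draw by taking fresh independent standard exponentials $\xi_1,\ldots,\xi_Q$ and choosing the live $j$ that minimizes $\xi_j/w_j$.

**Preliminaries** The core has at most $k^2+1\le2K^{2/3}$ members. By (2), the reservoir exceeds $K'+K^{2/3}$ in some epoch with probability at most $Qe^{-K^{1/3}/2}\le Q^{-2}$. If that happens, the forecaster keeps only the founder from then on. This adds at most $n/Q^2$ to the regret, so below we analyze the process without this safeguard.

Let $p(t)=\min\{1,K'/(\lfloor t/\tau\rfloor+1)\}$ be the reservoir threshold in round $t+1$. Since $\lfloor t/\tau\rfloor+1\le(1+1/K)\max(t/\tau,K)$, we have $p(t)\ge\frac{K'}{K+1}\min(1,\kappa n/t)$. Hence

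$$1-p(t)\le(1-\kappa n/t)_++4K^{-1/3}.\tag{4}$$

Fix an expert $i\ne1$. Consider an *auxiliary run*, with the same random variables, in which $i$ stays live from birth regardless of $U_i$. Let $T$ be the number of rounds preceding the first block in which the auxiliary run draws $i$. Set $T=n$ if there is no such block. The auxiliary run does not use $U_i$, so $T$ is independent of $U_i$.

We need two facts about this run.

*(a) The two runs make identical draws in all blocks before time $T$. If $T<n$ and $U_i\le p(T)$, the real run also draws $i$ in the next block.*

To see this, argue by induction over blocks that every expert other than $i$ has the same status and weight in both runs. If $i$ is live in the real run, it has been live since birth, and its weights agree too. Removing $i$ cannot change the minimizer of $\xi_j/w_j$ unless $i$ was that minimizer. This proves the first assertion. If $U_i\le p(T)$, the live sets and weights agree in round $T+1$, which proves the second.

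*(b) In the auxiliary run, the expected number of times $w_i$ doubles is at most $\log_2(eQ)$.*

At the start of a block, imagine one additional independent draw. It is strictly better on that block than all $k$ real draws with probability at most $1/(k+1)$. Thus the expected weight that gets doubled is at most a $1/(k+1)$ fraction of $W=\sum_{j\le Q}w_j$. The final value of $W$ has expectation at most $Q(1+1/(k+1))^k\le eQ$. Since $w_i\le W$, Jensen's inequality gives (b).

**Proof of the upper bound** We construct a sequence of core experts that nearly matches the oracle. Where the oracle uses the founder, so do we.

Suppose the oracle uses $i\ne1$ on rounds $u+1,\ldots,v$, and put $t^*=\min(\max(T,u),v)$.

On rounds $u+1,\ldots,t^*$, follow in each block the draw with the smallest loss on that block. By (a), these are also the auxiliary run's draws. On a complete block we do worse than $i$ only if the auxiliary run doubles $w_i$. There are at most two incomplete blocks. By (b), the expected excess loss is at most

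$$\frac{2n}{k}\big(2+\log_2(eQ)\big).$$

On rounds $t^*+1,\ldots,v$, follow $i$ if it is in the core in round $t^*+1$, and the founder otherwise. If this stretch is nonempty, then $T\le t^*$. By (a) and the independence of $T$ and $U_i$, the expected excess loss is at most

$$\mathbb E\big[(v-t^*)(1-p(t^*))\big]\le\max_{u\le t\le v}(v-t)(1-p(t)).$$

The oracle begins with the founder, so at most $m$ segments contribute. Let $t_1\le t_2\le\cdots$ be their maximizing times. Each segment ends no later than the next maximizing time. Applying (4), and then (3) with $x_j=t_j/n$, bounds the sum of these maxima by $n\rho_m(\kappa)+4nK^{-1/3}$.

The constructed sequence has at most $k+2m$ switches. Because $\ln n/n\le\ln K/K$, the cost (1) of tracking it is at most $nK^{-1/3}\sqrt{8m\ln K}$. Adding the terms proves Theorem 1. ∎

### 3.3 Corollary: how many experts can be deleted

**Corollary** *For all parameters as in Theorem 1,*

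$$\tfrac14(1-\kappa)^2n\le V_{\rm adv}\le(1-\kappa)^2n+\sqrt{2(m+1)n\ln n}.$$

*Hence regret $O(\sqrt{nm\ln n})$ is attainable against arbitrary losses if and only if $1-\kappa=O((m\ln n/n)^{1/4})$.*

**Proof** The lower bound follows from $V_{\rm adv}\ge n(1-\sqrt\kappa)^2$ and $1+\sqrt\kappa\le2$.

For the upper bound, use ordinary reservoir sampling [22]. In epoch $q>K$, the newcomer replaces a uniformly chosen live expert with probability $K/q$. Each expert born so far is then live with probability $K/q$.

On each oracle segment, follow the slot that holds the oracle's expert at the start, or any slot if that expert is gone. This uses at most $m$ switches. Its expected excess loss is at most $\tau\sum_{q=K+1}^{Q}(1-K/q)\le(1-\kappa)^2n$. Now apply (1). ∎

### 3.4 A lower bound for constant means

**Theorem 2** *Suppose that $n\to\infty$, $K/\ln^2n\to\infty$ and $mK\ln n/Q\to0$. Then*

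$$V_{\rm ind}=(1+o(1))\,\frac{n}{2\sqrt{eK\tau}}.$$

*The lower bound needs only $K\to\infty$ and $K/Q\to0$.*

The upper bound is proved in Section 3.5.

**Preliminaries** Write $\mathrm{kl}(p,p')$ for the relative entropy between Bernoulli distributions, and $h$ for binary entropy. Directly from the definition,

$$\mathrm{kl}(p,p')\ge p\ln(1/p')-h(p).\tag{5}$$

Put $\Delta=1/(2\sqrt{K\tau})$ and $D=\mathrm{kl}(\frac12,\frac12-\Delta)=-\frac12\ln(1-4\Delta^2)$. Then $K\tau D\to1/2$.

**Proof of the lower bound** Under $\Pr_0$, let all losses be independent fair bits. Under $\Pr_i$, change the mean of expert $i$ to $\frac12-\Delta$.

Let $M=\lceil\sqrt{KQ}\rceil$, so that $K\ll M\ll Q$. For $i\le M$, let $T_i$ be the number of rounds up to $M\tau$ in which $i$ is live. Let $F_i$ be the event that $i$ is not live in round $M\tau+1$. The capacity gives

$$\frac1M\sum_{i\le M}\mathbb E_0T_i\le K\tau,\qquad p:=\frac1M\sum_{i\le M}\Pr\nolimits_0(F_i)\ge1-\frac KM.$$

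The event $F_i$ is determined by the forecaster's random choices and its observations through round $M\tau$. By the chain rule, the relative entropy of these under $\Pr_0$ with respect to $\Pr_i$ is $D\,\mathbb E_0T_i$.

Set $p'=M^{-1}\sum_{i\le M}\Pr_i(F_i)$. Data processing and convexity give $\mathrm{kl}(p,p')\le K\tau D$. Since $p\to1$, inequality (5) yields $p'\ge e^{-1/2}-o(1)$.

Choose $i\le M$ with $\Pr_i(F_i)\ge p'$, and let the oracle switch to $i$ at its birth. Under $\Pr_i$, every round has nonnegative expected regret. On $F_i$, every round after $M\tau$ has conditional expected regret $\Delta$. Thus

$$R_1\ge\Delta(n-M\tau)p'\ge(1-o(1))\,\frac{n}{2\sqrt{eK\tau}}.\qquad∎$$

### 3.5 Weakest First with a head start

The lower bound suggests testing each expert sequentially for about $K\tau$ rounds on average. The difficulty is that we do not know what mean loss to test against, and the quality of the newcomers may change arbitrarily. Deleting the expert with the worst score sets this threshold automatically.

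Define

$$\delta=\frac1{4\sqrt{K\tau}},\qquad b=\delta K\tau=\frac{\sqrt{K\tau}}4,\qquad \varepsilon=\max\Big\{A\Big(\frac{\ln^2n}K\Big)^{1/4},\Big(\frac{mK\ln n}Q\Big)^{1/3}\Big\},$$

where $A$ is a sufficiently large absolute constant. Our assumptions give $\varepsilon\to0$, so we take $\varepsilon\le1/10$. Also define

$$H=\Big\lceil\frac{16K\ln n}{\varepsilon^2}\Big\rceil,\qquad g=\Big\lceil\frac H{\varepsilon K}\Big\rceil,\qquad k=\lceil2g\ln n\rceil,\qquad K_0=K-\lfloor\varepsilon K\rfloor-3.$$

We have $k=O(\varepsilon^{-3}\ln^2n)$ and $K\ge A^4\varepsilon^{-4}\ln^2n$. For large $A$ it follows that

$$k+3\le2\varepsilon K,\qquad 2/b\le\varepsilon,\qquad\varepsilon^2K\ge4\ln n.\tag{6}$$

**Expert scores** Independently round each observed loss $\ell$ to a bit with mean $\ell$. Let $X_j(a)$ be the sum of expert $j$'s first $a$ bits. For the analysis, extend these to an infinite i.i.d. Bernoulli$(\mu_j)$ sequence, independently for each $j$. The score of $j$ after $a$ rounds is

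$$S_j(a)=\max_{1\le a'\le a}\frac{X_j(a')-b}{a'}.$$

So each expert is forgiven its first $b$ units of loss, and a high score indicates weakness.

**Construction** Divide the positive integers into consecutive groups of size $g$. In each group, independently choose one uniformly random index to be *exempt*.

Each expert is on *trial* for its first $H$ epochs, unless it is deleted sooner. Non-exempt experts on trial share a *pool* of $K_0$ slots. Exempt experts on trial need at most $H/g+2\le\varepsilon K+2$ further slots. One last slot holds the *champion*. Initially this is a copy of the founder, with record $+\infty$.

At the start of epoch $q$:

1. If expert $q-H$ is still on trial, it *graduates*. If its average rounded loss during the trial is below the champion's record, it replaces the champion and that average becomes the record. Otherwise it is deleted.
2. If expert $q$ is exempt, it takes an exempt slot.
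3. Otherwise it enters the pool. If the pool is full, we first *evict* a member with the highest score.

Predictions again come from fixed shares over the slots.

**Preliminaries** For $q>k$, let $\nu_q$ be the $k$th smallest of $\mu_1,\ldots,\mu_{q-1}$. This sequence is non-random and nonincreasing. Put $\delta'=\delta(1+\varepsilon)/(1-4\varepsilon)\le2\delta$.

*With probability at least $1-4/n$, the following three statements hold.*

*(i) Any expert evicted at the start of an epoch $q$ has score at least $\nu_q-\delta'$.*

*(ii) For each $k<q\le Q$, some exempt expert born before epoch $q$ has mean at most $\nu_q$.*

*(iii) After any expert $j$ graduates, every subsequent champion has mean at most $\mu_j+2\varepsilon\delta$.*

For (i), fix $q>k$ and set $\theta=\nu_q-\delta'$. Let $Y(a)$ be a sum of $a$ independent Bernoulli$(\nu_q)$ bits, and let $\sigma$ be the first $a$ with $Y(a)-\theta a\ge b$. This walk has drift $\delta'$ and increments at most 2. Wald's identity, applied to $\min(\sigma,a)$ with $a\to\infty$, gives $\mathbb E\sigma\le(b+2)/\delta'$.

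Let $B$ count the indices $j<q$ with $\mu_j\ge\nu_q$ and $S_j((q-j)\tau)<\theta$, whether or not they are live. The bits of each such expert stochastically dominate those of $Y$. Hence, using (6),

$$\mathbb EB\le\sum_{d\ge1}\Pr(\sigma>d\tau)\le\frac{b+2}{\delta'\tau}\le(1-4\varepsilon)K.$$

The indicators in $B$ are independent. By (2) and (6), we have $B<(1-3\varepsilon)K$ except with probability $e^{-\varepsilon^2K/2}\le n^{-2}$.

Fewer than $k$ indices $j<q$ have $\mu_j<\nu_q$. So the number of experts born before epoch $q$ with score below $\theta$ is less than $(1-3\varepsilon)K+k\le K_0$. A full pool must therefore contain a score of at least $\theta$. Evictions occur only when $q>K_0\ge k$, so this covers all of them.

For (ii), fix $k$ indices below $q$ with means at most $\nu_q$. If $k_c$ of them lie in group $c$, the probability that none is exempt is $\prod_c(1-k_c/g)\le e^{-k/g}\le n^{-2}$.

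For (iii), Hoeffding's inequality shows that $X_j(H\tau)/(H\tau)$ is within $\varepsilon\delta$ of $\mu_j$, except with probability $2\exp(-2H\tau\varepsilon^2\delta^2)\le2n^{-2}$. If this holds for all $j$, then (iii) follows because the record never increases. A union bound over the $Q\le n$ epochs and experts completes the claim.

Finally, we control the probability that a good expert ever receives a bad score. Let $Z_i=\sup_aS_i(a)-\mu_i$. For $x>0$, Hoeffding's lemma shows that

$$\exp\big(8x(X_i(a)-\mu_ia)-8x^2a\big)$$

is a supermartingale in $a$. It reaches $e^{8bx}$ if $(X_i(a)-b)/a\ge\mu_i+x$. Ville's inequality, with a limit from below in $x$, gives

$$\Pr(Z_i\ge x)\le e^{-8bx},\qquad\mathbb E(Z_i)_+\le\frac1{8b}=2\delta.\tag{7}$$

The first inequality is trivial for $x\le0$.

**Proof of the upper bound** For each expert $i$, define a sequence of slots, its *shadow*, as follows.

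- Follow $i$ while it is on trial.
- If $i$ graduates, follow the champion's slot from then on.
- If $i$ is evicted at the start of epoch $q$, take the exempt expert of smallest mean born before $q$. Follow it for whatever remains of its trial, and then follow the champion's slot. If there is no such expert, go directly to the champion's slot.

The shadow has at most two switches. Its expert in round $t$ is determined before that round's losses, so its expected loss is the expectation of that expert's mean. We compare this with $\mu_i$, charging $4/n$ per round for the failure of (i)–(iii).

If $i$ has not been evicted, (iii) bounds the excess mean by $2\varepsilon\delta$. If $i$ was evicted at the start of epoch $q$, then (i)–(iii) bound it by

$$\nu_q-\mu_i+2\varepsilon\delta\le Z_i+\delta'+2\varepsilon\delta.$$

By (7), the expected excess in every round is at most $5\delta+4/n$.

We can do better from epoch $i+2H$ on. By then the shadow follows the champion, and every exempt expert born before epoch $i+H$ has graduated. Put $y=\nu_{i+H}-\mu_i$, which is non-random. By (ii) and (iii), the excess mean is at most $y+2\varepsilon\delta$.

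If $i$ was evicted, this happened in an epoch $q<i+H$. Since $\nu_q\ge\nu_{i+H}$, statement (i) gives $Z_i\ge y-\delta'$. By (7), the expected excess in each of these later rounds is at most $2\varepsilon\delta+4/n$ plus

$$\sup_{y\ge0}\,y\,e^{-8b(y-\delta')}=\frac{e^{8b\delta'-1}}{8b}=(1+O(\varepsilon))\frac{2\delta}{\sqrt e}.$$

The last step uses $8b\delta=1/2$.

On each oracle segment, follow the shadow of the oracle's expert. The resulting slot sequence has at most $3(m+1)$ constant pieces. At most $2H\tau$ rounds of each oracle segment need the cruder bound. With (1), we obtain

$$R_m\le(1+O(\varepsilon))\frac{2\delta n}{\sqrt e}+10(m+1)H\tau\delta+4+\sqrt{6(m+1)n\ln n}.$$

Since $mK\ln n/Q\le\varepsilon^3$, each of the last three terms is $O(\varepsilon\delta n)$. Finally, $2\delta/\sqrt e=1/(2\sqrt{eK\tau})$. ∎

### 3.6 Dependent experts that keep learning

The constant in Theorem 2 relies on independence between experts. Appendix A removes this assumption and allows a learning cost $r$, at the price of a constant factor and a slightly narrower range of $K$.

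## 4 Conclusion

For arbitrary losses, the ensemble of [12] is essentially as small as its guarantee permits. We found the limiting regret for each fixed retained fraction and each fixed number of switches. Random deletion with a small protected core attains it, and deterministic rules do not when $0<\kappa<1$.

For independent losses with constant means, and in the range of Theorem 2, regret $\gamma$ per round requires $(1+o(1))/(4e\tau\gamma^2)$ live experts, and that many suffice. A variant of Weakest First is asymptotically optimal there, with a head start of $\sqrt{K\tau}/4$ units of loss for each newcomer.

## 5 Future work

We do not know whether the constant $1/(2\sqrt e)$ remains correct when the experts' losses are correlated, as they usually are when all experts forecast the same series. The exact constant for bounded $K$ is also open, and we have not tried to optimize the error term in Theorem 1. It would be useful to have a single pruning rule that approaches both minimax values without being told which kind of environment it faces.

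## References

[1] A. Aamand, J. Y. Chen, H. L. Nguyen and S. Silwal. Improved space bounds for learning with experts. arXiv:2303.01453, 2023.

[2] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal and K. Talwar. A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

[3] S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.

[4] V. Braverman, C. Wang, L. Wang and S. Zhou. Online learning with recency: algorithms for sliding-window streaming multi-armed bandits. arXiv:2606.08977, 2026.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[7] E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.

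[8] A. György, T. Linder and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*, 58, 2012.

[9] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

[10] Y. He, Z. Ye and C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752, 2024.

[11] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[12] A. Jacobs, C. Shalizi and A. Clauset. Adapting to non-stationarity with growing expert ensembles. Manuscript, August 2010.

[13] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

[14] J. Z. Kolter and M. A. Maloof. Using additive expert ensembles to cope with concept drift. *ICML*, 2005.

[15] Z. Lu and E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646, 2022.

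[16] J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. *ALT*, 2017.

[17] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

[18] B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.

[19] C. R. Shalizi, A. Z. Jacobs, K. L. Klinkner and A. Clauset. Adapting to non-stationarity with growing expert ensembles. arXiv:1103.0949, 2011.

[20] V. Srinivas, D. P. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.

[21] W. N. Street and Y. Kim. A streaming ensemble algorithm (SEA) for large-scale classification. *KDD*, 2001.

[22] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11, 1985.

[23] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16, 1945.

[24] D. Zheng, X. Xu and Y. Yang. Multi-armed bandits with arriving arms: sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002, 2026.

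## Appendix A

### Regret bounds for experts that settle

**Theorem 3** *Let $J=\lceil\log_2Q\rceil$. Suppose that $K\ge6J+4$, $mK\ln^2n\le Q$ and $0\le r\le K\tau$. Then, for all sufficiently large $n$, with absolute implied constants,*

$$V_r=\Theta\Big(\frac n{\sqrt{K\tau}}+\frac{nr}{K\tau}\Big).$$

**Construction** We run a knockout tournament whose matches lengthen with the level. Set $d_j=\lceil(3/2)^jK/12\rceil$.

At level $j$, divide the positive integers into consecutive groups of size $2^j$. A level-0 group is won by its only member. In the $c$th level-$j$ group, the winners of the two halves play a match of $d_j$ epochs, beginning in epoch $c2^j+d_1+\cdots+d_{j-1}$. The one with the larger total loss is deleted, with ties broken arbitrarily. Predictions come from fixed shares over the slots.

The later half's winner is known when the match begins, and the earlier half's winner has waited $2^{j-1}$ epochs. So each level-$j$ group holds at most two experts, for $d_j+2^{j-1}$ epochs. Successive groups are offset by $2^j$ epochs. No level above $J$ is reached. The number of live experts is therefore at most

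$$\sum_{j=1}^J\Big(\frac{2d_j}{2^j}+3\Big)\le\frac K2+2+3J\le K.$$

**Proof of the upper bound** Let the shadow of $i$ follow $i$, moving to the winner whenever its current expert loses a match. It has at most $J$ switches.

Condition on the past at the start of a match of $L=d_j\tau$ rounds. Suppose the opponent's limiting mean exceeds that of the shadow's expert by $x>0$. The conditional means of the loss differences sum to at least $xL-2r$. By Azuma's inequality, the opponent wins with probability at most $\exp(-L(x-2r/L)_+^2/2)$.

The expected increase in the shadow's limiting mean is thus at most

$$\frac{2r}L+\sup_{z\ge0}ze^{-Lz^2/2}=\frac{2r}L+\frac1{\sqrt{eL}}.$$

Summing over the levels gives at most $48r/(K\tau)+10/\sqrt{K\tau}$.

On each oracle segment, replacing limiting means by expected losses costs at most $r$ for each of the shadow's at most $J+1$ experts. It costs another $r$ for the oracle's expert. With (1), this gives

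$$R_m\le\frac{10n}{\sqrt{K\tau}}+\frac{48nr}{K\tau}+(m+1)(J+2)r+\sqrt{2(m+1)(J+1)n\ln n}.$$

Since $mK\ln^2n\le Q$, the last two terms are at most a constant times the first two.

**Proof of the lower bound** The hypotheses imply $K\to\infty$ and $K/Q\to0$ as $n\to\infty$. Independent losses with constant means settle at cost zero, so Section 3.4 gives the term $n/\sqrt{K\tau}$.

For the other term, take $n$ large enough that $Q\ge16K$. Run the forecaster with every loss equal to $1/2$. At most $Q/4$ experts can remain live for $4K$ full epochs. Hence there is an $i\le\lceil Q/2\rceil$ that, with probability at least $1/2$, is not live at the start of its $(4K+1)$st epoch.

Lower the loss of $i$ to $\frac12-\frac r{4K\tau}$ from that epoch on. The expert settles at cost $r$, and the probability of its earlier deletion is unchanged. At least $Q/2-4K\ge Q/4$ epochs remain. An oracle that switches to $i$ at birth is never worse than the forecaster, and forces

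$$R_1\ge\frac12\cdot\frac n4\cdot\frac r{4K\tau}=\frac{nr}{32K\tau}.$$

The larger of the two lower bounds is at least half their sum. ∎
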